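\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\hmu{\hat{\mu}}
\def\hM{\hat{M}}
\def\cM{\mathcal{M}}
\def\cE{\mathcal{E}}
\def\Err{\mathrm{Err}}
\def\Reg{\mathrm{Reg}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\real{\mathbb{R}}
\def\norm#1{\|#1\|}
\def\ip#1#2{\langle #1,#2\rangle}

\title{Prediction error after averaging a randomized model search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting one of $N$ least squares fits can cost order $\sigma^2\sqrt n$ in prediction error relative to the best of them, even when $N=2$. Suppose instead that the search is run on a response with added Gaussian noise of variance $\alpha\sigma^2$, the selected model is fitted to the original data, and the fits are averaged over the noise. We prove that averaging pays for the search. For every selection rule, the prediction error of the average exceeds the expected $C_p$ of the selected model by at most a constant times the entropy of the selection. In particular, the averaged $C_p$ search comes within $C(\alpha)\sigma^2\log N$ of the best model, for every design and every mean. This is the optimal order. We find the exact asymptotics of the best constant as $\alpha\to0$ and $\alpha\to\infty$. For models of dimension $o(\log N)$ we find its value for all $\alpha\ge1$, and show that it is below $3.5$ at $\alpha=1/3$; the classical guarantee for exponential weights has constant $4$. Unlike exponential weights, the averaged search also attains the order $\log N$ in probability, and the worst-case tail exponent of its excess loss is exactly $\alpha$.
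\end{abstract}

\section{Introduction}

We observe
\begin{equation}
y=\mu+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\end{equation}
with $\sigma^2$ known and $\mu\in\real^n$ arbitrary. Let $\cM$ be a collection of $N\ge2$ models. Model $M$ has an orthogonal projection $H_M$ of rank $d_M$ as its hat matrix, typically the projection onto some columns of a fixed design $X\in\real^{n\times p}$. The prediction error of a rule $\hmu$ is $\Err(\hmu)=\E\norm{y_{new}-\hmu}^2$, where $y_{new}$ is an independent copy of $y$. We write $\Err(M)$ for $\Err(H_My)$.

To estimate the error after a search $\hM$, \citet{harris} runs the search on
$$
y^*=y+\omega,\qquad \omega\sim N(0,\alpha\sigma^2I_n)\ \text{independent of }y,
$$
and obtains an unbiased estimator of $\Err_\alpha=\Err(H_{\hM(y^*)}y)$. Section 4.2 of that paper introduces the smooth rule
\begin{equation}
\hmu_\alpha(y)=\E\big[H_{\hM(y^*)}\,y\mid y\big]
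\end{equation}
as a link to Stein's formula, and identifies its prediction error with $\Err_\alpha$. The two in fact differ by the variance of the fit over the randomization:
\begin{equation}\label{eq:gap}
\Err(\hmu_\alpha)=\Err_\alpha-V,\qquad V=\E\norm{H_{\hM(y^*)}y-\hmu_\alpha}^2 .
\end{equation}
The fits that make up $\hmu_\alpha$ are already computed when $\Err_\alpha$ is estimated. We ask how good a predictor $\hmu_\alpha$ is, and in particular whether $V$ is large enough to cancel the cost of the search.

Call $\Err(\hmu)-\min_M\Err(M)$ the regret of $\hmu$. Earlier work on using several fitted models falls into three groups.
\begin{description}
\item[Selection] by $C_p$ \citep{mallows}, or by any other rule, has worst-case regret at least of order $\sigma^2\sqrt n$ with only two models \citep[see][Section 3]{bellec}.
\item[Aggregation] removes this cost. \citet{lb} showed that weights proportional to $\exp(-C_p/4\sigma^2)$ have regret at most $4\sigma^2\log N$. This is the smallest published constant we know of for general collections of projections. No estimator improves the order $\log N$, even for one-variable models \citep{fg}. The realized excess loss of exponential weights can nevertheless be of order $\sqrt n$ with constant probability \citep{drz}. This is repaired by $Q$-aggregation, which solves a penalized quadratic program in the $N$ weights \citep{drz,bellec}.
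\item[Averaging over perturbed data] was proposed as a cure for unstable selection by \citet{b96a,b96b}. \citet{by} computed its effect on hard thresholding, and \citet{efron} gave standard errors for it. There are general stability guarantees \citep{sbw,bs} and unbiased error estimates \citep{ft}. In realizable classification, bagging is known to be rate optimal \citep{larsen}. We know of no result showing that it reaches the aggregation rate for least squares model search.
\end{description}

We show that it does. The search degrees of freedom of any selection rule can be large only if the rule is unstable, and the instability is subtracted in \eqref{eq:gap}. What remains is at most a constant times the entropy of the selected model. When the search minimizes $C_p$ with penalty $(2+\alpha)\sigma^2d_M$, we obtain the following.
\begin{enumerate}
\item The regret of $\hmu_\alpha$ is at most $C(\alpha)\sigma^2\log N$, with no condition on $\cM$ or $\mu$. The best possible constant is asymptotic to $2/(\alpha\log(1/\alpha))$ as $\alpha\to0$, and to $\alpha^2$ as $\alpha\to\infty$.
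\item For models of dimension $o(\log N)$, the asymptotic constant equals $2(1+\alpha)+2\alpha^2/(1+\alpha)$ when $\alpha\ge1$. At $\alpha=1/3$ it lies between $3.39$ and $3.49$. For Breiman's version, which also fits on $y^*$, we determine it for every $\alpha$.
\item With probability $1-\delta$, the excess loss over the best model is $O(\delta^{-1/\beta}\sigma^2\log N)$ for every $\beta<\alpha$. This fails for every $\beta>\alpha$.
\end{enumerate}
No weights have to be computed or sampled. The procedure only repeats an existing search.

\subsection{Organization}

Section \ref{sec:method} proves the inequality for general selection rules. Section \ref{sec:alpha} studies the constant and the choice of $\alpha$. Section \ref{sec:further} treats deviations, bagging and best subset selection. The examples behind the lower bounds are in Section \ref{sec:examples}, and Section \ref{sec:discussion} lists what remains open. The lemmas are proved in Section \ref{sec:proofs}.

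\section{Method of prediction}\label{sec:method}

\subsection{Randomized $C_p$}

The $C_p$ statistic that matches the randomization is
\begin{equation}
C_p^*(M)=\norm{y^*-H_My^*}^2+(2+\alpha)\sigma^2d_M-n\alpha\sigma^2 .
\end{equation}
It depends only on $y^*$, and $\E\, C_p^*(M)=\Err(M)$ for each fixed $M$. By the \emph{$C_p^*$ search} we mean the rule that minimizes it, with ties broken in a fixed order. Section \ref{sec:two} shows that no coefficient other than $2+\alpha$ works.

For a measurable rule $\hM:\real^n\to\cM$, put
$$
J=\hM(y^*),\qquad \cE=-\sum_M\P(J=M)\log\P(J=M)\le\log N .
$$
Throughout,
\begin{equation}\label{eq:Lambda}
T=1+\alpha,\qquad \Lambda=\inf_{0<D<1}\frac{T-D}{D}\log\frac1{1-D},\qquad c_0(\alpha)=\frac{2T^2}{\Lambda}.
\end{equation}

\subsection{The cost of search after averaging}

The number $C_p^*(J)$ contains no correction for the search, and it can be far too optimistic for the selected fit. For the averaged fit its optimism is bounded by the entropy.

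\begin{theorem}\label{thm:main}
There is a constant $C(\alpha)$, depending only on $\alpha$, such that for all $n$, $\mu$, $\cM$ and $\hM$,
\begin{equation}\label{eq:main}
\Err(\hmu_\alpha)\le\E\, C_p^*(J)+C(\alpha)\,\sigma^2\cE .
\end{equation}
The constant is given in \eqref{eq:C}. It satisfies $C(1)<29$ and
$$
C(\alpha)\sim\frac{2}{\alpha\log(1/\alpha)}\quad(\alpha\to0),\qquad C(\alpha)\sim\alpha^2\quad(\alpha\to\infty).
$$
\end{theorem}

\begin{corollary}\label{cor:oracle}
Let $\pi$ be a positive probability vector on $\cM$ and let $\kappa\ge C(\alpha)$. If $J$ minimizes $C_p^*(M)+\kappa\sigma^2\log(1/\pi_M)$, then
$$
\Err(\hmu_\alpha)\le\min_{M}\big\{\Err(M)+\kappa\sigma^2\log(1/\pi_M)\big\}.
$$
In particular, the averaged $C_p^*$ search has regret at most $C(\alpha)\sigma^2\log N$.
\end{corollary}

\begin{proof}
Use $\cE\le\E\log(1/\pi_J)$ in \eqref{eq:main}, and bound the expected minimum by the minimum of the expectations. For the last claim take $\pi$ uniform.
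\end{proof}

In all proofs we take $\sigma=1$ and write
$$
y=\mu+B_1,\qquad y^*=\mu+B_T,
$$
where $B$ is a standard Brownian motion in $\real^n$. Matrices carry the Frobenius norm. For a random vector or matrix $\phi$, let
$$
v_t(\phi)=\E\big\|\phi-\E[\phi\mid B_t]\big\|^2 .
$$
Then $\sqrt{v_t}$ is a seminorm bounded by the $L^2$ norm, and $V=v_1(H_Jy)$.

Bounds on selection bias by entropy appear in \citet{rz}, and offsetting a bias by the variance of a mixture is the mechanism in \citet{lb}. Here the two have to be linked for weights that have no formula. We use three lemmas. The first is a case of F\"ollmer's entropy formula \citep[see][]{lehec}.

\begin{lemma}\label{lem:drift}
Let $J$ be any countably valued function of $B_T$ with entropy $\cE<\infty$. For $t<T$ set
$$
\xi_t=\frac{\E[B_T-B_t\mid B_t,J]}{T-t},\qquad F(t)=\E\norm{\xi_t}^2 .
$$
Then $\int_0^TF(t)\,dt\le2\cE$. Every square integrable $\real^n$-valued function $\phi$ of $(B_t,J)$ satisfies
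$$
\big|\E\ip{\phi}{B_T-B_t}\big|\le(T-t)\sqrt{v_t(\phi)F(t)} .
$$
\end{lemma}

The second lemma controls the instability at all noise levels by its value at the level actually used.

\begin{lemma}\label{lem:concave}
Let $\phi$ be a square integrable function of $B_T$, let $h\ge0$, and put $u(t)=(\sqrt{v_t(\phi)}+h)^2$. If $u(1)=0$, then $\phi$ is constant. Otherwise
$$
\int_0^T\frac{dt}{u(t)}\ge\frac{\Lambda}{u(1)},\qquad
\int_0^T\frac{t\,dt}{u(t)}\ge\frac{T\Lambda}{2u(1)},\qquad
u(t)\le\frac{T-t}{\alpha}u(1)\ \ \text{for }t\le1 .
$$
Moreover $\Lambda\ge\alpha\log(T/\alpha)$, and $\Lambda=T$ when $\alpha\ge1$.
\end{lemma}

If $\phi$ is a function of $J$ alone, then $\E\ip{\phi}{B_T-B_t}=(1-t/T)\,\E\ip{\phi}{B_T}$. Lemma \ref{lem:drift} gives $(\E\ip{\phi}{B_T})^2\le T^2v_t(\phi)F(t)$. Dividing by $v_t(\phi)$ and integrating over $t$, we get
\begin{equation}\label{eq:key}
\big(\E\ip{\phi}{B_T}\big)^2\le c_0(\alpha)\,\cE\,v_1(\phi).
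\end{equation}
This is the precise sense in which degrees of freedom force instability. The fit $H_Jy$ is not a function of $J$ alone, and the third lemma deals with the difference.

\begin{lemma}\label{lem:decouple}
Let $J=\hM(y^*)$ and $h=\sqrt{2\cE}$. For fixed $\nu\in\real^n$ and $0<t<T$,
$$
\Big|\sqrt{v_t(H_J(\nu+B_t))}-\sqrt{v_t(H_J\nu)+t\,v_t(H_J)}\Big|\le h\sqrt t .
$$
Also $\norm{H_JB_T}_{L^2}\le\sqrt T\,(\sqrt{\E d_J}+h)$ and $F(1)\le h^2/\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $g_M=H_M\mu-\mu$, $R_M=\norm{g_M}^2+d_M$ and
$$
X_M=2\ip{g_M}{B_T}+\norm{H_MB_T}^2-Td_M,\qquad Y_M=\norm{H_MB_1}^2-d_M .
$$
Expanding the squares gives
\begin{equation}\label{eq:expand}
C_p^*(M)=R_M-X_M+\norm{B_T}^2-n\alpha,\qquad \norm{H_My-\mu}^2=R_M+Y_M .
\end{equation}
Define
$$
\gamma_1=T^{-1}\E\ip{H_J\mu}{B_T},\qquad \gamma_2=T^{-2}\E\big[\norm{H_JB_T}^2-Td_J\big].
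$$
Given $B_T$, the vector $B_t$ is normal with mean $tB_T/T$ and covariance $t(T-t)I_n/T$. It follows that $\E Y_J=\gamma_2$ and
\begin{equation}\label{eq:bridge}
\E\ip{H_J\mu}{B_T-B_t}=(T-t)\gamma_1,\qquad \E\ip{H_JB_t}{B_T-B_t}=(T-t)\,t\gamma_2 .
\end{equation}
By \eqref{eq:gap} and \eqref{eq:expand},
\begin{equation}\label{eq:excess}
\Err(\hmu_\alpha)-\E\, C_p^*(J)=\Gamma-V,\qquad
\Gamma=\E[X_J+Y_J]=2T\gamma_1+(T^2+1)\gamma_2 .
\end{equation}

If $\cE=0$, then $\Gamma=V=0$, so assume $h=\sqrt{2\cE}>0$. Let $U=v_1(H_J\mu)$, $W=v_1(H_J)$ and $S=\sqrt{U+W}+h$. Lemma \ref{lem:decouple} with $\nu=\mu$ and $t=1$ gives
\begin{equation}\label{eq:S}
S\le\sqrt V+2h .
\end{equation}
We bound $\Gamma$ by a multiple of $hS$ in two ways.

First, \eqref{eq:key} gives $|\gamma_1|\le h\sqrt{U/\Lambda}$. By \eqref{eq:bridge}, Lemma \ref{lem:drift} and Lemma \ref{lem:decouple} with $\nu=0$,
$$
t\gamma_2^2\le F(t)\big(\sqrt{v_t(H_J)}+h\big)^2 .
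$$
Divide by the last factor, integrate, and apply Lemma \ref{lem:concave}. This yields
\begin{equation}\label{eq:gamma2}
|\gamma_2|\le h\sqrt{\frac{2}{T\Lambda}}\,(\sqrt W+h).
\end{equation}
Since $U+(\sqrt W+h)^2\le S^2$, the Cauchy--Schwarz inequality gives
$$
\Gamma\le A_1hS,\qquad A_1^2=\frac{4T^2+2(T^2+1)^2/T}{\Lambda}.
$$

The second bound is better for small $\alpha$. For $t\le1$, apply Lemma \ref{lem:decouple} with $\nu=\mu$ and Lemma \ref{lem:concave} with $\phi=(H_J\mu,H_J)$. They give $v_t(H_J(\mu+B_t))\le S^2(T-t)/\alpha$. By \eqref{eq:bridge} and Lemma \ref{lem:drift},
$$
\gamma_1+t\gamma_2\le S\sqrt{F(t)(T-t)/\alpha}.
$$
Divide by $T-t$ and integrate over $[0,1]$. With $\ell=\log(T/\alpha)$, Cauchy--Schwarz gives $\ell(\gamma_1+T\gamma_2)-\gamma_2\le hS\sqrt{\ell/\alpha}$. Now $\Gamma=2T(\gamma_1+T\gamma_2)-(T^2-1)\gamma_2$, so by \eqref{eq:gamma2},
$$
\Gamma\le A_2hS,\qquad A_2=\frac{2T}{\sqrt{\alpha\ell}}+\Big(\frac{2T}{\ell}+T^2-1\Big)\sqrt{\frac2{T\Lambda}} .
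$$

Let $A=\min(A_1,A_2)$. By \eqref{eq:S},
\begin{equation}\label{eq:Gamma}
\Gamma\le Ah\sqrt V+2Ah^2 ,
\end{equation}
and therefore $\Gamma-V\le(A^2/4+2A)h^2$. This proves \eqref{eq:main} with
\begin{equation}\label{eq:C}
C(\alpha)=A^2/2+4A .
\end{equation}
At $\alpha=1$ we have $A_1^2=20.5$, so $C(1)<29$. As $\alpha\to\infty$ we have $\Lambda=T$ and $A^2=A_1^2\sim2\alpha^2$. As $\alpha\to0$, the choice $D=1-\alpha/\ell$ in \eqref{eq:Lambda} and the bound $\Lambda\ge\alpha\ell$ show that
\begin{equation}\label{eq:small}
\Lambda\sim\alpha\log(1/\alpha).
\end{equation}
Hence $A^2=A_2^2\sim4/(\alpha\log(1/\alpha))$.
\end{proof}

\section{Randomization and the size of the regret}\label{sec:alpha}

A small $\alpha$ leaves too little variance to average out, while a large $\alpha$ hides good models from the search. This section measures both effects.

\subsection{Small models}

In a search over $K$ out of $p\gg K$ variables, $\log N$ is about $K\log(p/K)$ and so is much larger than the dimensions of the models. The constant in Theorem \ref{thm:main} can then be reduced to
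$$
\bar c(\alpha)=c_0(\alpha)+\frac{2\alpha^2}{1+\alpha}.
$$

\begin{theorem}\label{thm:sparse}
For any selection rule, with $K=\E d_J$,
$$
\Err(\hmu_\alpha)\le\E\, C_p^*(J)+\sigma^2\Big\{\bar c(\alpha)\,\cE+O\big(\sqrt{K\cE}+K\big)\Big\},
$$
where the implied constant depends only on $\alpha$.
\end{theorem}

\begin{proof}
Write $\eta$ for any term of order $\sqrt{K\cE}+K$, and let $z=H_JB_T$. Since $\ip{z}{B_T}=\norm z^2$, equation \eqref{eq:excess} gives
\begin{equation}\label{eq:sparse}
\Gamma-V\le2\E\ip{g_J+z/T}{B_T}-V+\frac{\alpha^2}{T^2}\E\norm z^2 .
\end{equation}
By Lemma \ref{lem:decouple}, the last term is at most $2\alpha^2\cE/T+\eta$.

Fix an orthonormal basis of each model. Round the $d_J$ coordinates of $z$ to the nearest integers and call the resulting vector $\tilde z$. Then $\E\norm{z-\tilde z}^2\le K/4$. Compare the law of these integers given $J$ with the law on $\mathbb Z^{d_J}$ proportional to $e^{-\norm{k}_1}$, whose normalizing sum is at most $e^{d_J}$. This shows that the entropy $\tilde\cE$ of $(J,\tilde z)$ satisfies
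$$
\tilde\cE\le\cE+\sqrt K\,\norm{\tilde z}_{L^2}+K\le\cE+\eta .
$$

Let $\phi=g_J+\tilde z/T$, a function of $(J,\tilde z)$. As $\ip{z-\tilde z}{B_T}=\ip{z-\tilde z}{z}$, replacing $g_J+z/T$ by $\phi$ in \eqref{eq:sparse} costs at most $\eta$. Next,
$$
H_Jy-\mu-\phi=H_J(B_1-B_T/T)+(z-\tilde z)/T .
$$
Because $B_1-B_T/T$ is independent of $B_T$, this vector has second moment at most $K\alpha/T+K/(4T^2)\le K$. Thus $\sqrt{v_1(\phi)}\le\sqrt V+\sqrt K$. Applying \eqref{eq:key} to $(J,\tilde z)$ in place of $J$,
$$
2\E\ip{\phi}{B_T}-V\le2\sqrt{c_0\tilde\cE}\,(\sqrt V+\sqrt K)-V\le c_0\tilde\cE+2\sqrt{c_0\tilde\cE K}\le c_0\cE+\eta .
$$
\end{proof}

\subsection{Worst-case regret and the choice of $\alpha$}

Let $\sigma^2\Reg(N,K)$ be the supremum of the regret of the averaged $C_p^*$ search over all $n$, all $\mu$, and all collections of $N$ models of dimension at most $K$. Define
$$
\underline c(\alpha)=\sup_{0<D<1}\frac{2D}{-\log(1-D)}\Big(\frac{T^2}{T-D}+\frac{\alpha^2}{T}\Big)\ \ge\ c_0(\alpha).
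$$

\begin{theorem}\label{thm:sharp}
Fix $\alpha>0$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] If $1\le K=o(\log N)$, then
$$
\underline c(\alpha)-o(1)\le\frac{\Reg(N,K)}{\log N}\le\bar c(\alpha)+o(1).
$$
For $\alpha\ge1$ both constants equal $2(1+\alpha)+2\alpha^2/(1+\alpha)$.
\item[(ii)] With no restriction on the dimensions,
$$
\max\{c_0(\alpha),(1+\alpha)^2\}-o(1)\le\frac{\Reg(N,\infty)}{\log N}\le C(\alpha).
$$
The ratio of the two constants tends to $1$ as $\alpha\to0$ and as $\alpha\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:sparse} and \ref{thm:main}, since $\E\, C_p^*(J)\le\min_M\Err(M)$. The lower bounds are proved in Sections \ref{sec:lines} and \ref{sec:groups}. For $\alpha\ge1$, Lemma \ref{lem:concave} gives $c_0=2T$, and letting $D\to0$ shows that $\underline c\ge\bar c$. The last claim follows from Theorem \ref{thm:main} and \eqref{eq:small}.
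\end{proof}

Evaluating the one-dimensional extrema gives $\underline c(1/3)=3.39\ldots$ and $\bar c(1/3)=3.48\ldots$. The parametric bootstrap, $\alpha=1$, has constant exactly $5$.

\citet{harris} takes $\alpha=n^{-1/4}$, because the aim there is to stay close to the unrandomized search. For prediction the worst-case constant diverges as $\alpha\to0$, and $\alpha$ should be of constant order.

\section{Further properties and applications}\label{sec:further}

\subsection{Deviations of the loss}

The excess loss can be negative, so a bound on its mean does not bound its upper tail. This is how exponential weights can be optimal in expectation and poor in probability. The averaged search behaves better.

\begin{theorem}\label{thm:tail}
Use the $C_p^*$ search, and let $M_0$ minimize $\Err(M)$. For every $0<\beta<\alpha$ there is a constant $C_{\alpha,\beta}$ such that, for all $n$, $\mu$, $\cM$ and $\delta\in(0,1)$,
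$$
\P\Big(\norm{\hmu_\alpha-\mu}^2>\norm{H_{M_0}y-\mu}^2+C_{\alpha,\beta}\,\delta^{-1/\beta}\sigma^2\log N\Big)\le\delta .
$$
No such constant exists for $\beta>\alpha$, even when $n=N=2$.
\end{theorem}

The main step is to show that a search which is unstable on typical data cannot become much more stable on unusual data.

\begin{lemma}\label{lem:persist}
Let $\Psi$ be a function of $y^*$ taking finitely many values in a Euclidean space, and let $U(y)=\E[\norm{\Psi-\E[\Psi\mid y]}^2\mid y]$. There are a value $\psi$ of $\Psi$ and a number $r\ge0$ such that $\P(\norm{\Psi-\psi}\le r)\ge0.999$ and the following holds. For $0<\beta<\alpha$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
r^2+\E\big[\norm{\Psi-\psi}^2\mid y\big]\le C\delta^{-1/\beta}\,U(y),
$$
where $C$ depends only on $\alpha$ and $\beta$.
\end{lemma}

We also need some standard Gaussian estimates. For models $j,k$ put $\Psi_j=(H_j\mu,H_j)$ and $\rho(j,k)=\norm{\Psi_j-\Psi_k}$.

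\begin{lemma}\label{lem:gauss}
(a) Let $\Delta$ be a centered polynomial of degree at most two in a Gaussian vector, with standard deviation $s$. Then $\P(\Delta\ge s/16)\ge1/240$, and $\P(\Delta>Cs\log(2/\delta))\le\delta$ for a universal $C$.

(b) Let $Z\ge1$ be the smallest number such that, for all $j,k\in\cM$,
$$
|X_j-X_k|+|Y_j-Y_k|\le Z\rho(j,k)+Z^2,\qquad \norm{(H_j-H_k)y}\ge\rho(j,k)-Z .
$$
Then $\E\exp(Z^2/C)\le N$ for some $C$ depending only on $\alpha$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
The negative statement is proved in Section \ref{sec:two}. Fix $\beta'\in(\beta,\alpha)$, and let $C$ denote constants depending only on $\alpha$, $\beta$ and $\beta'$. Put $L=\log N$ and $x=\log(2/\delta)$. Apply Lemma \ref{lem:persist} to $\Psi_J$, and write $\psi=\Psi_k$.

We first show that $k$ is not far from $M_0$. The standard deviation of $\Delta=X_{M_0}-X_k$ is at least $\rho(k,M_0)$. By Lemma \ref{lem:gauss}, and because $1/240>0.002$, the three events
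$$
\rho(J,k)\le r,\qquad \Delta\ge\rho(k,M_0)/16,\qquad Z^2\le C\log(1000N)
$$
occur together with positive probability. By \eqref{eq:expand} and the definitions of $J$ and $M_0$,
\begin{equation}\label{eq:basic}
0\le R_J-R_{M_0}\le X_J-X_{M_0}.
\end{equation}
On the intersection of the three events we therefore have $\Delta\le X_J-X_k\le Zr+Z^2$. This gives the deterministic bound
\begin{equation}\label{eq:center}
\rho(k,M_0)\le C(r\sqrt L+L).
\end{equation}

Let $\Delta'=X_k+Y_k-X_{M_0}-Y_{M_0}$. By \eqref{eq:expand} and \eqref{eq:basic},
$$
\norm{H_Jy-\mu}^2-\norm{H_{M_0}y-\mu}^2\le Z\rho(J,k)+Z^2+\Delta' .
$$
Put $\bar Z^2=\E[Z^2\mid y]$. The second inequality defining $Z$ also holds with $\bar Z$, since its other terms depend only on $y$. Let $J'$ be a conditionally independent copy of $J$ given $y$. The conditional variance of the fit is then
$$
\tfrac12\E\big[\norm{(H_J-H_{J'})y}^2\mid y\big]\ge\tfrac12\E\big[\tfrac12\rho(J,J')^2-\bar Z^2\mid y\big]=\tfrac12U(y)-\tfrac12\bar Z^2 .
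$$
Hence the excess loss $\norm{\hmu_\alpha-\mu}^2-\norm{H_{M_0}y-\mu}^2$ is at most
$$
\bar Z\,\E[\rho(J,k)^2\mid y]^{1/2}+\tfrac32\bar Z^2+\E[\Delta'\mid y]-\tfrac12U(y).
$$

Each of the following bounds holds with probability at least $1-\delta$:
\begin{itemize}
\item $\bar Z^2\le CLx$, by Lemma \ref{lem:gauss}(b) and Jensen's inequality;
\item $\E[\Delta'\mid y]\le C(r\sqrt L+L)x$, by Lemma \ref{lem:gauss}(a) and \eqref{eq:center}, since this is a centered quadratic polynomial with standard deviation at most $C\rho(k,M_0)$;
\item $r^2+\E[\rho(J,k)^2\mid y]\le C\delta^{-1/\beta'}U(y)$, by Lemma \ref{lem:persist}.
\end{itemize}
When all three hold, the excess loss is at most
$$
Cx\sqrt{L\,\delta^{-1/\beta'}U(y)}+CLx-\tfrac12U(y)\le Cx^2\delta^{-1/\beta'}L\le C\delta^{-1/\beta}L .
$$
Replacing $\delta$ by $\delta/3$ completes the proof.
\end{proof}

\subsection{Relation to bagging}

Parametric bagging uses the perturbed response both to select and to fit:
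$$
\tilde\mu_\alpha=\E[H_Jy^*\mid y].
$$
For this version the constant for small models can be found at every $\alpha$.

\begin{theorem}\label{thm:bag}
Inequality \eqref{eq:main} and Corollary \ref{cor:oracle} hold for $\tilde\mu_\alpha$, with a different constant depending only on $\alpha$. For the $C_p^*$ search over models of dimension at most $K$, where $1\le K=o(\log N)$, the worst-case regret of $\tilde\mu_\alpha$ is
$$
(c_0(\alpha)+o(1))\,\sigma^2\log N\qquad\text{for every }\alpha>0 .
$$
\end{theorem}

\begin{proof}
We have $\tilde\mu_\alpha-\hmu_\alpha=\alpha\E[H_J\xi_1\mid y]$, and $\alpha^2F(1)\le\alpha h^2$ by Lemma \ref{lem:decouple}. Write $\hmu_\alpha-\mu=(H_Jy-\mu)-(H_Jy-\hmu_\alpha)$. By \eqref{eq:bridge}, $\E\ip{H_Jy-\mu}{H_J\xi_1}=\gamma_2$. Therefore
$$
\Err(\tilde\mu_\alpha)-\Err(\hmu_\alpha)\le\alpha h^2+2\alpha\gamma_2+2h\sqrt{\alpha V}.
$$
Together with \eqref{eq:excess}--\eqref{eq:Gamma}, this bounds $\Err(\tilde\mu_\alpha)-\E\, C_p^*(J)$ by $O(h\sqrt V+h^2)-V$, which is at most $O(\cE)$.

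For the second claim, \eqref{eq:expand} gives, with $z=H_JB_T$,
$$
\Err(\tilde\mu_\alpha)-\E\, C_p^*(J)=2\E\ip{g_J+z}{B_T}-(T+1)\E d_J-v_1(g_J+z).
$$
Take $\phi=g_J+\tilde z$ in the proof of Theorem \ref{thm:sparse}, with $v_1(g_J+z)$ in the role of $V$. Since $\norm{\phi-g_J-z}_{L^2}\le\sqrt K/2$, the last display of that proof bounds the right side by $c_0\cE+O(\sqrt{K\cE}+K)$. The matching lower bound is in Section \ref{sec:lines}.
\end{proof}

Here $c_0(\alpha)=2(1+\alpha)$ for $\alpha\ge1$, so bagging with the ordinary parametric bootstrap has constant exactly $4$. Numerically, $c_0$ is smallest near $\alpha=0.43$, where it is about $3.26$.

\subsection{Best subset selection}

Let $\cM$ consist of all linearly independent sets of columns of $X$, and take $\pi_M\propto p^{-|M|}$. The normalizing sum is at most $e$. The search in Corollary \ref{cor:oracle} is then best subset selection on $y^*$ with penalty $(2+\alpha+\kappa\log p)\sigma^2|M|$. For every design and every mean,
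$$
\E\norm{\hmu_\alpha-\mu}^2\le\min_{\theta\in\real^p}\big\{\norm{\mu-X\theta}^2+(1+\kappa\log p)\sigma^2\norm\theta_0\big\}+\kappa\sigma^2 .
$$
Bounds of this form, with coefficient one on the approximation error, are known for exponential weights over all subsets \citep{rt}. Theorem \ref{thm:main} applies to any rule, so a heuristic search that misses the minimum adds only its expected optimization error.

\subsection{Finitely many randomizations}

The average of the fits from $m$ independent draws of $\omega$ has prediction error $\Err(\hmu_\alpha)+V/m$. For the $C_p^*$ search with $\sigma=1$, \eqref{eq:expand} and \eqref{eq:Gamma} give
$$
V\le\E\norm{H_Jy-\mu}^2\le\min_MR_M+Ah\sqrt V+2Ah^2 .
$$
Hence $V\le2\min_MR_M+4C(\alpha)\log N$. The mean squared error after $m$ searches is therefore at most
$$
\Big(1+\frac2m\Big)\min_M\E\norm{H_My-\mu}^2+\Big(1+\frac4m\Big)C(\alpha)\sigma^2\log N .
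$$

\section{Worst-case examples}\label{sec:examples}

\subsection{One-variable models}\label{sec:lines}

Fix $D\in(0,1)$. Put $q=\sqrt{D/T}$ and $m=\lfloor2\log N/(-\log(1-D))\rfloor$. Work in $\real^{m+2}$, and let $e,e'$ be orthonormal vectors orthogonal to $\real^m$. Draw $u_1,\dots,u_{N-1}$ independently and uniformly from the unit sphere of $\real^m$. For constants $\lambda>0$ and $0<\lambda_0<\lambda+Tq$, take $\mu=me$ and the unit vectors
$$
x_j=\sqrt{1-\lambda^2/m}\;u_j+\frac{\lambda}{\sqrt m}e,\qquad
x_0=\sqrt{1-\lambda_0^2/m}\;e'+\frac{\lambda_0}{\sqrt m}e .
$$
Each model is spanned by one of these vectors, so the $C_p^*$ search maximizes $|\ip{x_j}{y^*}|$. We bound the regret averaged over the $u_j$; some fixed design then has at least this regret.

For fixed $s\in(0,1)$, the cap $\{u:\ip{u}{u'}\ge s\}$ around a unit vector $u'$ has probability $(1-s^2)^{m/2+o(m)}$. It follows that the maximum and the minimum of $\ip{u_j}{B_T}/\sqrt m$ tend in probability to $\pm\sqrt{TD}=\pm Tq$. Meanwhile $\ip{x_0}{y^*}/\sqrt m\to\lambda_0$. Hence $\P(J=0)\to0$ and $\ip{u_J}{B_T}/\sqrt m\to Tq$.

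Let $G$ be the component of $B_1$ in $\real^m$. Since $B_1-B_T/T$ is independent of $x_J$,
$$
\frac{\ip{x_J}{\mu}}{\sqrt m}\to\lambda,\qquad
\frac{\ip{x_J}{G}}{\sqrt m}\to q,\qquad
\frac{\ip{x_J}{y}}{\sqrt m}\to b:=\lambda+q .
$$
These variables have bounded moments of all orders, so the limits also hold in $L^2$. By Cauchy--Schwarz, $\E\norm{\hmu_\alpha}^2\ge(\E\ip{\hmu_\alpha}{G})^2/m=m(b^2q^2+o(1))$. We also have $\E\ip{\hmu_\alpha}{\mu}=m(\lambda b+o(1))$ and $R_0=\norm\mu^2-\lambda_0^2m+1$. The regret is therefore at least
\begin{equation}\label{eq:lower}
m\big(b^2q^2-2\lambda b+\lambda_0^2-o(1)\big).
\end{equation}
As $\lambda_0\uparrow\lambda+Tq$, the constant in parentheses tends to $2Tqb-(1-q^2)b^2+\alpha^2q^2$. The choice $b=Tq/(1-q^2)$ has $\lambda>0$ and gives the value $T^2D/(T-D)+\alpha^2D/T$. Dividing by $\log N$ and optimizing over $D$ proves the lower bound $\underline c(\alpha)$.

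For $\tilde\mu_\alpha$, the bound \eqref{eq:lower} holds with $b=\lambda+Tq$, the limit of $\ip{x_J}{y^*}/\sqrt m$. The constant now tends to $2Tqb-(1-q^2)b^2$. The same choice of $b$ again has $\lambda>0$, and it gives the lower bound $c_0(\alpha)$.

\subsection{Groups of variables}\label{sec:groups}

Let $s=2/T$ and $d=\lfloor2\log N/(s-\log(1+s))\rfloor$. The models are $N$ disjoint blocks of $d$ coordinates. Support $\mu$ on the first block, with $\norm\mu^2=\theta d$ and $\theta<2$.

By Cram\'er's theorem, $\max_{j>1}\norm{H_jy^*}^2/d\to T(1+s)=T+2$ in probability, while $\norm{H_1y^*}^2/d\to T+\theta$. Thus $\P(J=1)\to0$, and $H_1\hmu_\alpha=\P(J=1\mid y)H_1y$ has second moment $o(d)$. Since $R_1=d$, the regret is at least $(\theta-1-o(1))d$. Let $\theta\uparrow2$ and use $s-\log(1+s)\le s^2/2$. This gives the lower bound $T^2$ in Theorem \ref{thm:sharp}(ii).

\subsection{Two models}\label{sec:two}

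\emph{The penalty.} Replace $2+\alpha$ in $C_p^*$ by a constant $\tau\ne2+\alpha$, and take the models $\{0\}$ and $\real^n$. Let $\norm\mu^2=\theta n$, with $\theta>0$ strictly between $1$ and $\tau-T$. The full model is the better one exactly when $\theta>1$. The search selects it when $\norm{y^*}^2>\tau n$, and $\norm{y^*}^2/n\to\theta+T$. So the worse model is selected with probability tending to one, and the regret of $\hmu_\alpha$ is $(|\theta-1|+o(1))n$. This rules out both the usual coefficient $2$ and the coefficient $2(1+\alpha)$ suggested by the variance of $y^*$.

\emph{The tail.} Let the models be the two axes of $\real^2$, and let $\mu=(s+1,s)$ with $s\to\infty$. Then $M_0$ is the first axis. Put $x=2\sqrt{\alpha\log(2s)}$. The event
$$
\epsilon_2-\epsilon_1\ge x+1,\qquad\norm\epsilon\le s^{1/4}
$$
has probability $s^{-\alpha-o(1)}$. On it, for large $s$,
$$
\P(J=1\mid y)\le\P(\omega_1-\omega_2\ge x)+\P(y_1^*<0\mid y)\le\frac1{3s}.
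$$
The first coordinate of $\hmu_\alpha$ is then at most $1/2$, so $\norm{\hmu_\alpha-\mu}^2\ge s^2+s$. The loss of $M_0$ is at most $s^2+\sqrt s$. Thus the excess loss exceeds $s/2$ with probability at least $s^{-\alpha-o(1)}$, which excludes every $\beta>\alpha$ in Theorem \ref{thm:tail}.

For comparison, exponential weights at any fixed temperature give the first axis a weight exponentially small in $s$ whenever $y_1>0$ and $y_2-y_1\ge1$. In this example they incur an excess loss of order $s$ with probability bounded away from zero.

\section{Discussion}\label{sec:discussion}

The randomization that makes the error of a search estimable also removes most of its cost, provided that the fits are averaged and the penalty is matched to the added noise. Three questions are left open.
\begin{itemize}
\item For small models and $\alpha<1$, we have only placed the constant of $\hmu_\alpha$ between $\underline c(\alpha)$ and $\bar c(\alpha)$. For models of arbitrary dimension, we know it only as $\alpha\to0$ or $\alpha\to\infty$. These constants describe the averaged search, and we do not claim that they are optimal among all estimators.
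\item The tail in Theorem \ref{thm:tail} is polynomial, whereas $Q$-aggregation has an exponential tail. Averaging over several values of $\alpha$ might narrow this gap.
\item The proofs place the data noise and the added noise on one Brownian path. Non-Gaussian errors would require a substitute for Lemma \ref{lem:concave}.
\end{itemize}

\section{Proof of the lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:drift}]
For each value $j$ with $p_j=\P(J=j)>0$, let $w_j(t,x)=\P(J=j\mid B_t=x)$. For $t<T$ this function is smooth and positive, and $w_j(t,B_t)$ is a martingale. Differentiating the Gaussian kernel gives $\xi_t=\nabla\log w_J(t,B_t)$, so $F(t)=\sum_j\E[\norm{\nabla w_j}^2/w_j]$.

Apply It\^o's formula to $w_j\log w_j$, which is bounded and nonpositive. Localization and monotone convergence give
$$
\frac12\int_0^T\E\frac{\norm{\nabla w_j}^2}{w_j}\,dt\le-p_j\log p_j .
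$$
Summing over $j$ proves the first claim. Since $\E[\xi_t\mid B_t]=0$,
$$
\E\ip{\phi}{B_T-B_t}=(T-t)\,\E\ip{\phi-\E[\phi\mid B_t]}{\xi_t},
$$
and the second claim follows from Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
Let $\phi_k$ be the component of $\phi$ of Hermite degree $k$. Then
$$
v_t(\phi)=\sum_{k\ge1}\big(1-(t/T)^k\big)\E\norm{\phi_k}^2 .
$$
So $v_1(\phi)=0$ only if $\phi$ is constant. The formula also shows that $v_t(\phi)$ is nonnegative, nonincreasing and concave on $[0,T]$. The same is true of $u=v_t+2h\sqrt{v_t}+h^2$.

A supporting line at $t=1$ gives $u(t)\le u(1)(1+\theta(1-t))$ with $\theta\ge0$, and $u(T)\ge0$ forces $\theta\le1/\alpha$. This proves the pointwise bound. With $D=T\theta/(1+\theta)\in[0,1]$,
\begin{equation}\label{eq:int}
\int_0^T\frac{dt}{1+\theta(1-t)}=\frac{T-D}{D}\log\frac1{1-D}\ge\Lambda,
\end{equation}
where the endpoint cases are read as limits. This proves the first integral bound. The second follows from Chebyshev's integral inequality, as $t$ and $1/u(t)$ are both nondecreasing.

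The left side of \eqref{eq:int} is at least $\int_0^1\alpha\,dt/(T-t)=\alpha\log(T/\alpha)$ for every $\theta\le1/\alpha$, which gives the lower bound on $\Lambda$. Finally, $-\log(1-D)\ge2D/(2-D)$, so the expression in \eqref{eq:Lambda} is at least $2(T-D)/(2-D)$. This is at least $T$ when $T\ge2$, and the expression tends to $T$ as $D\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decouple}]
The transport inequality of \citet{talagrand} states that $W_2^2(Q,\gamma)\le2t\,\mathrm{KL}(Q\,\|\,\gamma)$ for $\gamma=N(0,tI_n)$ and every law $Q$. Let $G\sim\gamma$, and let $\zeta$ be a discrete variable of entropy $\cE'$. Apply the inequality to the law of $G$ given each value of $\zeta$. The divergences average to the mutual information, which is at most $\cE'$. On an enlarged probability space there is therefore $G'\sim\gamma$, independent of $\zeta$, with
\begin{equation}\label{eq:couple}
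\E\norm{G-G'}^2\le2t\cE' .
\end{equation}

Let $J'$ be a conditionally independent copy of $J$ given $B_t$. Take $G=B_t$ and $\zeta=(J,J')$, so that $\cE'\le2\cE=h^2$. Then
$$
\E\norm{(H_J-H_{J'})(\nu+G)}^2=2v_t(H_J(\nu+B_t)),
$$
$$
\E\norm{(H_J-H_{J'})(\nu+G')}^2=2v_t(H_J\nu)+2t\,v_t(H_J).
$$
A difference of orthogonal projections has operator norm at most one. The first claim now follows from \eqref{eq:couple} and the triangle inequality in $L^2$.

For the second claim, take $G=B_T$ and $\zeta=J$, and note that $\E\norm{H_JG'}^2=T\,\E d_J$. For the third, work conditionally on $y$, with $G=\omega$ and $\zeta=J$. The conditional entropy of $J$ averages to at most $\cE$, so
$$
\alpha^2F(1)=\E\big\|\E[G-G'\mid y,J]\big\|^2\le2\alpha\cE .
$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:persist}]
Let $\Phi$ be the standard normal distribution function. Let $q(y)$ be the minimum of finitely many functions of the form $\P(y+\omega\in S\mid y)$, with $S$ a Borel set. The Neyman--Pearson lemma gives
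$$
q(y)\ge\Phi\big(\Phi^{-1}(q(y'))-\norm{y-y'}/\sqrt\alpha\big),
$$
a bound familiar from randomized smoothing \citep{crk}. Suppose that $\E q\ge q_0>0$. Then the set $\{q\ge q_0/2\}$ has probability at least $q_0/2$. By Gaussian isoperimetry, with probability at least $1-\delta$, $y$ is within distance $|\Phi^{-1}(q_0/2)|+\sqrt{2\log(1/\delta)}$ of this set. In that case
\begin{equation}\label{eq:q}
q(y)\ge\Phi\Big(-C-\sqrt{2\log(1/\delta)/\alpha}\Big)\ge c\,\delta^{1/\beta},
\end{equation}
where $C$ and $c>0$ depend only on $q_0$, $\alpha$ and $\beta$.

Let $\Psi''$ be an independent copy of $\Psi$, and let $r$ be the smallest number with $\P(\norm{\Psi-\Psi''}\le r)\ge0.999$. Then $\P(\norm{\Psi-\Psi''}\ge r)\ge0.001$, and some value $\psi$ satisfies $\P(\norm{\Psi-\psi}\le r)\ge0.999$. Put $q_1(y)=\P(\norm{\Psi-\psi}\le r\mid y)$ and $a=\norm{\E[\Psi\mid y]-\psi}$. We have $U(y)\ge q_1(y)(a-r)_+^2$, and hence
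\begin{equation}\label{eq:q1}
\E[\norm{\Psi-\psi}^2\mid y]=U(y)+a^2\le U(y)+2r^2+2U(y)/q_1(y).
\end{equation}

It remains to bound $r$. Let $\vartheta=\arccos(1/T)$. For any two unit vectors in $\real^3$ at angle at most $2\vartheta$, there is a third at angle exactly $\vartheta$ from both. So for some $m$ depending only on $\alpha$ there are unit vectors $a_0,\dots,a_m$ with $\ip{a_{i-1}}{a_i}=1/T$ and $a_0\perp a_m$. Put $y_i^*=\mu+\sqrt T\,Ga_i$, where $G$ is an $n\times3$ standard Gaussian matrix. Then $y_0^*$ and $y_m^*$ are independent, and each consecutive pair is distributed as two randomizations of the same $y$.

Let $\Psi'$ be a conditionally independent copy of $\Psi$ given $y$. The triangle inequality and a union bound along the chain give $\P(\norm{\Psi-\Psi'}\ge r/m)\ge0.001/m$. Define
$$
q_2(y)=\min_{\psi'}\P\big(\norm{\Psi-\psi'}\ge r/(2m)\mid y\big),
$$
the minimum being over the values of $\Psi$. Then $\P(\norm{\Psi-\Psi'}\ge r/m\mid y)\le2q_2(y)$, so $\E q_2\ge0.0005/m$. On the other hand,
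\begin{equation}\label{eq:q2}
U(y)=\tfrac12\E[\norm{\Psi-\Psi'}^2\mid y]\ge q_2(y)\,\frac{r^2}{8m^2}.
\end{equation}
Apply \eqref{eq:q} to $q_1$ and $q_2$ at level $\delta/2$, and combine \eqref{eq:q1} with \eqref{eq:q2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
For symmetric $Q$ and a standard Gaussian vector $G$, we use the bound
\begin{equation}\label{eq:chaos}
\P\big(G^\top QG-\mathrm{tr}\,Q>2\norm Q\sqrt x+2\norm Q_{op}\,x\big)\le e^{-x}
\end{equation}
\citep[Example 2.12]{blm}. Together with the Gaussian tail for the linear part, it gives the upper bound in (a).

For the lower bound assume $s>0$. After a rotation, $\Delta$ is a sum of independent terms $a(G_i^2-1)+bG_i$. Such a term has variance $2a^2+b^2$ and fourth cumulant $48a^4+48a^2b^2\le12(2a^2+b^2)^2$. Hence $\E\Delta^4\le15s^4$. H\"older's inequality gives $\E\Delta_+=\frac12\E|\Delta|\ge s/\sqrt{60}$. By the Paley--Zygmund inequality, $\Delta_+$ is at least half its mean with probability at least $1/240$, which proves (a).

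For (b), fix $j,k$ and write $\rho=\rho(j,k)$. By \eqref{eq:chaos} and the Gaussian tail,
$$
|X_j-X_k|+|Y_j-Y_k|\le C(\rho\sqrt x+x)
$$
outside an event of probability at most $6e^{-x}$. The function $\norm{(H_j-H_k)y}$ is $1$-Lipschitz in $y$ and has second moment $\rho^2$. Its variance is at most one, so its mean is at least $\rho-1$. By Gaussian concentration, it falls below $\rho-1-\sqrt{2x}$ with probability at most $e^{-x}$.

A union bound now gives $\P(Z^2>C(1+x))\le7N^2e^{-x}$, and so $\E\exp(Z^2/2C)\le C'N^2$. Since $N\ge2$, Jensen's inequality gives the claim after enlarging $C$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Barber and Samworth(2026)]{bs} Barber, R.~F. and Samworth, R.~J. (2026). Algorithmic stability via ensembling. arXiv:2609.10428.
\bibitem[Bellec(2018)]{bellec} Bellec, P.~C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 30--59.
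\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Breiman(1996a)]{b96a} Breiman, L. (1996a). Bagging predictors. \emph{Machine Learning} 24, 123--140.
\bibitem[Breiman(1996b)]{b96b} Breiman, L. (1996b). Heuristics of instability and stabilization in model selection. \emph{Ann. Statist.} 24, 2350--2383.
\bibitem[B\"uhlmann and Yu(2002)]{by} B\"uhlmann, P. and Yu, B. (2002). Analyzing bagging. \emph{Ann. Statist.} 30, 927--961.
\bibitem[Cohen et~al.(2019)]{crk} Cohen, J., Rosenfeld, E. and Kolter, J.~Z. (2019). Certified adversarial robustness via randomized smoothing. \emph{Proc. ICML}.
\bibitem[Dai et~al.(2012)]{drz} Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.} 40, 1878--1905.
\bibitem[Efron(2014)]{efron} Efron, B. (2014). Estimation and accuracy after model selection. \emph{J. Amer. Statist. Assoc.} 109, 991--1007.
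\bibitem[Foster and George(1994)]{fg} Foster, D.~P. and George, E.~I. (1994). The risk inflation criterion for multiple regression. \emph{Ann. Statist.} 22, 1947--1975.
\bibitem[Fry and Taylor(2023)]{ft} Fry, K. and Taylor, J. (2023). Unbiased estimation of structured prediction error. arXiv:2310.10740.
\bibitem[Harris(2016)]{harris} Harris, X.~T. (2016). Prediction error after model search. arXiv:1610.06107.
\bibitem[Larsen(2023)]{larsen} Larsen, K.~G. (2023). Bagging is an optimal PAC learner. \emph{Proc. COLT}.
\bibitem[Lehec(2013)]{lehec} Lehec, J. (2013). Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 885--899.
\bibitem[Leung and Barron(2006)]{lb} Leung, G. and Barron, A.~R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.
\bibitem[Mallows(1973)]{mallows} Mallows, C.~L. (1973). Some comments on $C_p$. \emph{Technometrics} 15, 661--675.
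\bibitem[Rigollet and Tsybakov(2011)]{rt} Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} 39, 731--771.
\bibitem[Russo and Zou(2016)]{rz} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \emph{Proc. AISTATS}.
\bibitem[Soloff et~al.(2024)]{sbw} Soloff, J.~A., Barber, R.~F. and Willett, R. (2024). Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25.
\bibitem[Talagrand(1996)]{talagrand} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587--600.
\end{thebibliography}

\end{document}
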